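\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{\phi_{\mathrm{s}}}
\newcommand{\pu}{\phi_{\mathrm{u}}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Over-Scheduling Thresholds for AIMD Scheduling\\ under Synchronised and Unsynchronised Back-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much over-scheduling an additive increase multiplicative decrease (AIMD) dispatcher needs in a fluid model. For constant arrivals and synchronised back-off, Ren, Vlahakis, Athanasopoulos and Jungers proved that the rates converge and the backlog is bounded when the over-scheduling factor $\phi$ equals one value $\ps$ fixed by the tuning. In that setting, we prove convergence for every $\phi>1$ and show that the backlog is bounded if and only if $\phi\geq\ps$. We then consider back-offs triggered by an empty queue or by the rate cap, let every node skip or weaken its back-offs arbitrarily, and allow leaky-bucket arrivals. The backlog is bounded along all such trajectories if and only if $\phi$ is at least a second threshold $\pu$. The two thresholds coincide for all increase rates exactly when the back-off fractions of the nodes differ by a factor of at most two. For an arbitrary tuning, a closed-form expression determines $\pu-1$ within a factor of $2\pi$, whatever the number of nodes.
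\end{abstract}

\section{Introduction}
\label{sec-intro}

A dispatcher in a distributed computing system has to divide a stream of requests among nodes with which it communicates very little. The additive increase multiplicative decrease (AIMD) algorithm \cite{Chiu1989,Corless2016} suits this task. Node $i$ raises its rate with slope $\alpha_i$, and multiplies it by $\beta_i\in(0,1)$ on receiving a one-bit signal. The total rate is then a sawtooth. To keep up with an arrival rate $\lambda$, the sawtooth must at times exceed $\lambda$, which is called over-scheduling. Since the nodes are provisioned for the peak, it matters how small the peak can be.

AIMD scheduling with a signal sent whenever the dispatcher's queue empties was introduced in \cite{Vlahakis2021}, and was extended to unknown peak-bounded workloads in \cite{Vlahakis2023}. That trigger involves no cap on the total rate. In \cite{Ren2021} the total rate is capped at $\lambda$, and the backlog grows unless the arrivals are throttled. Ren, Vlahakis, Athanasopoulos and Jungers \cite{Ren2022} placed the cap at $\phi\lambda$ with $\phi>1$, and called the result average-based AIMD (A-AIMD). Their main stability result \cite[Thm.~2]{Ren2022} gives convergent rates and a bounded backlog under three hypotheses: the arrival rate is constant, every node backs off fully at every event, and $\phi$ is exactly equal to
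\begin{equation}
\label{eq-ps}
\ps:=1+\frac{\sum_{i=1}^{n}\alpha_i}{\sum_{i=1}^{n}\frac{1+\beta_i}{1-\beta_i}\alpha_i}.
\end{equation}

In this paper, we remove the third hypothesis from the convergence statement and all three from the backlog statement. For constant arrivals and synchronised back-off, the rates converge for every $\phi>1$, and the backlog is bounded exactly when $\phi\geq\ps$ (Theorem~\ref{thm-sync}). Our main results concern a dispatcher that signals when its queue is empty or the cap is reached. Its arrivals obey a leaky-bucket constraint, and at each event node $i$ may apply any factor in $[\beta_i,1]$. For this system we prove the following.
\begin{enumerate}
\item There is a threshold $\pu\geq\ps$ such that all trajectories have bounded backlog if and only if $\phi\geq\pu$. Below $\pu$, a periodic pattern of missed signals makes a large initial backlog grow linearly (Theorem~\ref{thm-threshold}).
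\item If $\max_i(1-\beta_i)\leq2\min_i(1-\beta_i)$, then $\pu=\ps$. In this case the loss of synchronisation requires no extra over-scheduling. Whenever the inequality fails, $\pu>\ps$ for some increase rates (Theorem~\ref{thm-exact}).
\item For every tuning, $\Lambda/2\leq\pu-1\leq\pi\Lambda$, where $\Lambda$ is the largest of $n$ explicit ratios, the last of which is $\ps-1$ (Theorem~\ref{thm-general}).
\end{enumerate}

Unsynchronised AIMD is usually studied with random responses \cite{Corless2016,Wirth2014}. The closest results for general response policies are those of Altman et al. \cite{Altman2006,Altman2005}, who showed that the throughput of identical flows does not depend on the policy when exactly one flow backs off at each event. Here the nodes are heterogeneous and any subset may respond. Synchronised back-off is then not always the worst case, and $(\pu-1)/(\ps-1)$ can be arbitrarily large. We are not aware of an earlier determination of this worst case. The difficulty lies in the correlation between the back-offs of different nodes, which we control by a piecewise quadratic function for each pair of nodes. The step from a throughput guarantee to a backlog bound is the usual service-curve argument of network calculus \cite{LeBoudec2001}.

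Section~\ref{sec-problem} states the model. Synchronised and unsynchronised back-off are treated in Sections~\ref{sec-sync} and~\ref{sec-unsync}. Section~\ref{sec-example} contains examples, and Section~\ref{sec-conclusion} concludes.

\textbf{Notation.} $\mathcal{N}:=\{1,\ldots,n\}$; $\one$ is the all-ones vector; $s^{+}:=\max\{s,0\}$; $\rho(M)$ is the spectral radius of a matrix $M$. Inequalities between vectors are componentwise.

\section{Problem Formulation}
\label{sec-problem}

Requests wait in a dispatcher with backlog $\delta(t)\geq0$ and are sent to node $i\in\mathcal{N}$ at rate $u_i(t)\geq0$. The nominal arrival rate is $\lambda>0$, and the total rate $\one^{\top}u$ may not exceed $\phi\lambda$, where $\phi>1$. We study the dispatcher's queue only. The tuning consists of $\alpha_i>0$ and $\beta_i\in(0,1)$, and the nodes are numbered so that $\beta_1\leq\cdots\leq\beta_n$. Let $B:=\mathrm{diag}(\beta)$ and
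\[
\ab:=\sum_{i}\alpha_i,\qquad p_i:=\frac{\alpha_i}{\ab},\qquad p_{\min}:=\min_ip_i,\qquad g_i:=\frac{1}{1-\beta_i},\qquad r_i:=2g_i-1=\frac{1+\beta_i}{1-\beta_i}.
\]
For $j\in\mathcal{N}$, define the partial sums
\[
P_j:=\sum_{i\leq j}p_i,\qquad G_j:=\sum_{i\leq j}p_ig_i,\qquad R_j:=\sum_{i\leq j}p_ir_i=2G_j-P_j .
\]
With $G:=G_n$ and $R:=R_n$, \eqref{eq-ps} reads $\ps=1+1/R=2G/(2G-1)$. Throughout, $\|e\|^2:=\sum_ie_i^2/p_i$. For $e\in\mathbb{R}^n$ and $s\in\mathbb{R}$, this norm satisfies $|\one^{\top}e|\leq\|e\|$, $\|Be\|\leq\beta_n\|e\|$ and
\begin{equation}
\label{eq-norm}
\|e+sp\|^2=\|e\|^2-(\one^{\top}e)^2+(\one^{\top}e+s)^2 .
\end{equation}
The weights are a variant of the diagonal scaling used in \cite{Vlahakis2021,Ren2022}.

\subsection{A-AIMD Mechanism with Synchronised Back-Off}

Let $0=t_0\leq t_1\leq\cdots$ be the event times, $u^{(k)}$ the rate vector just before the $k$-th back-off, and $\delta_k:=\delta(t_k)$.

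\begin{assumption}
\label{asp-sync}
The arrival rate is constantly $\lambda$, so that $\dot\delta=\lambda-\one^{\top}u$, and $u(t)=Bu^{(k)}+\alpha(t-t_k)$ between events $k$ and $k+1$. Initially, $u^{(0)}\geq0$, $\one^{\top}u^{(0)}\leq\phi\lambda$ and $\delta_0\geq0$.
\end{assumption}

Let $x_k:=\beta^{\top}u^{(k)}-\lambda$ and $y_k:=\one^{\top}u^{(k+1)}-\lambda$ be the excess rates at the start and at the end of the $k$-th cycle, and let $c:=(\phi-1)\lambda$. Then
\begin{equation}
\label{eq-cycle}
u^{(k+1)}=Bu^{(k)}+(y_k-x_k)p,\qquad
\T_k:=t_{k+1}-t_k=\frac{y_k-x_k}{\ab},\qquad
\delta_{k+1}=\delta_k+\frac{x_k^2-y_k^2}{2\ab}.
\end{equation}
A triggering rule is thus a formula for $y_k$. Two rules appear in \cite{Ren2022}:
\begin{subequations}
\begin{align}
\label{eq-average}
y_k&=\min\{|x_k|,\,c\} &&\text{(average rule)},\\
\label{eq-clear}
y_k&=\min\Big\{\sqrt{x_k^2+2\ab\delta_k},\,c\Big\} &&\text{(clearance rule)}.
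\end{align}
\end{subequations}
Both end the cycle at the cap at the latest. The average rule ends it earlier if the mean rate over the cycle reaches $\lambda$, and is the rule analysed in \cite[Thm.~2]{Ren2022}. The clearance rule ends it earlier if the queue empties, and is the rule by which the mechanism is motivated there. They agree when $\delta_k=0$, and both keep $\delta\geq0$ and $0\leq\T_k\leq\phi\lambda/\ab$.

The switched system in \cite{Ren2022} has $-x_k$ in place of $|x_k|$, which gives a negative cycle length when $x_k>0$. In that case \eqref{eq-average} repeats the back-off at once, in the spirit of the positive model of \cite{Vlahakis2023}.

\subsection{Unsynchronised Back-Off and Bursty Arrivals}

Under the average rule $\delta_k$ never decreases, so the backlog left by a disturbance is never removed. For the disturbed system we therefore follow the clearance rule, under which a nonempty dispatcher signals only at the cap.

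\begin{assumption}
\label{asp-unsync}
The backlog $\delta\geq0$ is continuous, $u\geq0$, $\one^{\top}u\leq\phi\lambda$, and the following hold.
\begin{enumerate}
\item The arrival rate $\tilde\lambda(\cdot)\geq0$ satisfies $\int_s^t\tilde\lambda\leq\sigma+\lambda(t-s)$ for a constant $\sigma\geq0$ and all $0\leq s\leq t$.
\item On every compact interval on which $\delta>0$, the change of $\delta$ is the integral of $\tilde\lambda-\one^{\top}u$, and $\dot u=\alpha$ except at finitely many instants at which $\one^{\top}u=\phi\lambda$. At each such \emph{cap event}, each $u_i$ is multiplied by an arbitrary factor in $[\beta_i,1]$.
\end{enumerate}
\end{assumption}

The factors may depend on the node, the event and the whole history. This covers lost signals, random responses, and nonlinear back-off laws that never cut the rate of node $i$ below the fraction $\beta_i$. The way in which the rates are adjusted while the queue is empty is left free.

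\begin{problem}
\label{prob}
Given the tuning $(\alpha,\beta)$, find (1) all $\phi$ for which the rates converge, and all $\phi$ for which the backlog is bounded, under Assumption~\ref{asp-sync}; (2) all $\phi$ for which the backlog is bounded along every trajectory satisfying Assumption~\ref{asp-unsync}.
\end{problem}

\section{Convergence under Synchronised Back-Off}
\label{sec-sync}

This section settles the first item of Problem~\ref{prob}.

\begin{theorem}
\label{thm-sync}
Let Assumption~\ref{asp-sync} hold with any $\phi>1$ and with either rule \eqref{eq-average} or \eqref{eq-clear}. Define
\[
\hat\phi:=\min\{\phi,\ps\},\qquad \T^{\ast}:=\frac{\hat\phi\lambda}{\ab G},\qquad u^{\con}_i:=\frac{\alpha_i\T^{\ast}}{1-\beta_i}.
\]
\begin{enumerate}
\item There is $k_0$ such that $\|u^{(k+1)}-u^{\con}\|\leq\beta_n\|u^{(k)}-u^{\con}\|$ for all $k\geq k_0$. In particular, $u^{(k)}\to u^{\con}$ and $\T_k\to\T^{\ast}$. One can take $k_0=0$, except possibly for the clearance rule with $\phi>\ps$. In that case $\delta_k=0$ for all large $k$.
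\item $\delta(t)=\lambda(1-\phi/\ps)^{+}\,t+O(1)$. Hence the backlog is bounded if and only if $\phi\geq\ps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $u^{\con}=Bu^{\con}+\alpha\T^{\ast}$ and $\one^{\top}u^{\con}=\hat\phi\lambda$. Let $y^{\ast}:=(\hat\phi-1)\lambda$ and $x^{\ast}:=\beta^{\top}u^{\con}-\lambda=y^{\ast}-\ab\T^{\ast}$. Since $2-1/G=2/\ps$,
\begin{equation}
\label{eq-star}
x^{\ast}+y^{\ast}=-2\lambda(1-\hat\phi/\ps)\leq0 .
\end{equation}
The error $e_k:=u^{(k)}-u^{\con}$ satisfies $\one^{\top}Be_k=x_k-x^{\ast}$ and $e_{k+1}=Be_k+[(y_k-y^{\ast})-(x_k-x^{\ast})]p$. From \eqref{eq-norm},
\begin{equation}
\label{eq-error}
\|e_{k+1}\|^2=\|Be_k\|^2-(x_k-x^{\ast})^2+(y_k-y^{\ast})^2 .
\end{equation}
So the contraction in the first item holds at step $k$ whenever $|y_k-y^{\ast}|\leq|x_k-x^{\ast}|$. Under both rules, either $y_k=c$ or $|x_k|\leq y_k<c$. There are three cases.

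\emph{Case 1: $\phi\leq\ps$.} Here $y^{\ast}=c$ and $x^{\ast}\leq-c$. If $y_k=c$, there is nothing to check. Otherwise $0<c-y_k\leq c+x_k\leq x_k-x^{\ast}$.

\emph{Case 2: $\phi>\ps$, average rule.} Here $y^{\ast}=-x^{\ast}\in(0,c)$. Thus $y^{\ast}=\min\{|x^{\ast}|,c\}$, and the map $x\mapsto\min\{|x|,c\}$ is $1$-Lipschitz.

\emph{Case 3: $\phi>\ps$, clearance rule.} Again $y^{\ast}=-x^{\ast}\in(0,c)$. Define
\[
V_k:=\|e_k\|^2+2\ab\,(1-y^{\ast}/c)\,\delta_k\geq0 .
\]
From \eqref{eq-cycle} and \eqref{eq-error},
\[
V_{k+1}-V_k=\|Be_k\|^2-\|e_k\|^2+\frac{y^{\ast}}{c}(x_k+y_k)(y_k-x_k-2c).
\]
If $y_k=c$, the last term is $-(y^{\ast}/c)(x_k+c)^2$. Otherwise $x_k+y_k\geq0$ and $y_k-x_k<2c$, so it is again nonpositive. Hence $(1-\beta_n^2)\sum_k\|e_k\|^2\leq V_0$, and $y_k\to y^{\ast}<c$. For all large $k$ we therefore have $y_k<c$, which gives $\delta_{k+1}=0$. From then on the two rules agree and Case 2 applies.

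In all cases, $|x_k-x^{\ast}|\leq\|e_k\|$ and $|y_k-y^{\ast}|\leq\|e_{k+1}\|$ are summable. Thus $\T_k\to\T^{\ast}>0$ and $t_k\to\infty$. For the second item, let $\nu:=\lambda(1-\phi/\ps)^{+}$. By \eqref{eq-cycle} and \eqref{eq-star},
\[
\delta_{k+1}-\delta_k-\nu\T_k=-\tfrac12\big[(x_k-x^{\ast})+(y_k-y^{\ast})\big]\T_k ,
\]
which is summable. So $\delta_k-\nu t_k$ is bounded. Since $\T_k$ and $\dot\delta$ are bounded, so is $\delta(t)-\nu t$.
\end{proof}

For $\phi=\ps$, the limit $u^{\con}$ is the fixed point of \cite[Thm.~2]{Ren2022}. Moreover, $y^{\ast}=\min\{-x^{\ast},c\}$ for every $\phi>1$. The argument of Case 2 therefore also gives convergence, for every $\phi>1$, of the recursion with $y_k=\min\{-x_k,c\}$ used there.

\section{Over-Scheduling under Unsynchronised Back-Off}
\label{sec-unsync}

Under Assumption~\ref{asp-unsync} the rates need not converge, and the question is which cap keeps the backlog bounded. We first show that the answer is a threshold, and then evaluate it.

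\subsection{Existence of the Threshold}

Consider consecutive cap events during which the queue stays nonempty. Let $z(k)$ be the rate vector just before the $k$-th of them and $d(k)$ the vector of rate reductions, both divided by $\phi\lambda$. Then
\begin{equation}
\label{eq-path}
\one^{\top}z(k)=1,\qquad 0\leq g_id_i(k)\leq z_i(k),\qquad z(k+1)=z(k)-d(k)+D_kp,\qquad D_k:=\one^{\top}d(k),
\end{equation}
and the $k$-th cycle lasts $\phi\lambda D_k/\ab$. We call any solution $z(0),\ldots,z(K)$, $d(0),\ldots,d(K-1)$ of \eqref{eq-path} a \emph{path}, and call it \emph{closed} if $z(K)=z(0)$. Sums over $k$ run from $0$ to $K-1$. Synchronised back-off has the \emph{stationary path} $z_i\equiv p_ig_i/G$, $d\equiv p/G$, on which $D_k\equiv1/G$. Define
\begin{equation}
\label{eq-pu}
\ell:=\sup\Big\{\frac{\sum_kD_k^2}{\sum_kD_k}:\ \text{closed paths with }\sum_kD_k>0\Big\},\qquad \pu:=\frac{2}{2-\ell}.
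\end{equation}
The stationary path and the bound $D_k\leq1-\beta_1$ give $1/G\leq\ell\leq1-\beta_1$, that is,
\begin{equation}
\label{eq-trivial}
\ps\leq\pu\leq\frac{2}{1+\beta_1}.
\end{equation}
The next proposition extends the definition of $\ell$ to paths that are not closed, by a closing argument of the kind used in ergodic optimisation.

\begin{proposition}
\label{prop-close}
Every path satisfies
\begin{equation}
\label{eq-close}
\sum_kD_k^2\leq\ell\Big(\tau+\sum_kD_k\Big),\qquad \tau:=\max_i\frac{z_i(0)-z_i(K)}{p_i}\in\Big[0,\frac1{p_{\min}}\Big].
\end{equation}
Consequently, $\ell\geq P_j^2/G_j$ for every $j\in\mathcal{N}$.
\end{proposition}

\begin{proof}
The constraints \eqref{eq-path} are linear, so a convex combination of a path with the stationary path is a path. By continuity, we may thus assume that $z(0)$ and $z(K)$ have positive components. Let $w:=z(0)-z(K)$, and append $N$ steps with $d=(\tau p-w)/N\geq0$. Each has $D=\tau/N$ and moves the state by $w/N$. The new states lie on the segment from $z(K)$ to $z(0)$, whose components are bounded away from zero. Hence $g_id_i\leq z_i$ holds for large $N$. The extended path is closed, and \eqref{eq-pu} gives \eqref{eq-close}.

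For the last claim, take the one-step path with $z_i(0)=p_ig_i/G_j$ and $d_i(0)=p_i/G_j$ for $i\leq j$, and with both equal to zero for $i>j$. Then $D_0=P_j/G_j$ and $\tau=1/G_j-D_0$, so \eqref{eq-close} reads $P_j^2/G_j^2\leq\ell/G_j$.
\end{proof}

A path is determined by $z(0)$ and a \emph{response pattern} $\theta(k)\in[0,1]^n$, through $d_i(k)=\theta_i(k)z_i(k)/g_i$. The initial state has only a bounded effect.

\begin{proposition}
\label{prop-forget}
Two paths with the same response pattern and total reductions $D_k$ and $\tilde D_k$ satisfy
\[
\sum_k(D_k-\tilde D_k)^2\leq\frac{2}{p_{\min}},\qquad \Big|\sum_k(D_k-\tilde D_k)\Big|\leq\frac1{p_{\min}}.
\]
\end{proposition}

\begin{proof}
Let $e(k)$ be the difference of the states, $\Delta_k:=D_k-\tilde D_k$, and $F_k:=\mathrm{diag}(f_i(k))$ with $f_i(k):=1-\theta_i(k)/g_i\in[0,1]$. Then $e(k+1)=F_ke(k)+\Delta_kp$ and $\one^{\top}F_ke(k)=-\Delta_k$. By \eqref{eq-norm}, $\|e(k+1)\|^2\leq\|e(k)\|^2-\Delta_k^2$. Since $\|e(0)\|^2\leq2/p_{\min}$, the first bound follows.

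Next, let $s_k:=\sum_{l<k}\Delta_l$ and $\xi_i(k):=s_k-e_i(k)/p_i$. Then $s_k=\sum_ip_i\xi_i(k)$ and $\xi_i(k+1)=f_i(k)\xi_i(k)+(1-f_i(k))s_k$. So $\max_i|\xi_i(k)|$ is nonincreasing in $k$, and $|s_K|\leq\max_i|\xi_i(0)|\leq1/p_{\min}$.
\end{proof}

\begin{theorem}
\label{thm-threshold}
Let $\pu$ be given by \eqref{eq-pu}.
\begin{enumerate}
\item If $\phi\geq\pu$, then every trajectory satisfying Assumption~\ref{asp-unsync} obeys
\[
\delta(t)\leq\delta(0)+\sigma+\Theta\quad\text{for all }t\geq0,\qquad \Theta:=\frac{(\phi\lambda)^2}{\ab}\Big(1+\frac{\ell}{2p_{\min}}\Big).
\]
\item If $1<\phi<\pu$, then there is a periodic sequence of nonempty sets $S_k\subseteq\mathcal{N}$ with the following property. Let $\tilde\lambda\equiv\lambda$, and at the $k$-th cap event let the nodes in $S_k$ back off fully and the others not at all. Then $\liminf_{t\to\infty}\delta(t)/t>0$ for all positive initial rates with $\one^{\top}u(0)=\phi\lambda$ and all sufficiently large $\delta(0)$.
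\end{enumerate}
\end{theorem}

\begin{proof}
Write $C:=\phi\lambda$. For the first item, suppose that $\delta>0$ on $[s,t]$. The function $f:=1-\one^{\top}u/C$ takes values in $[0,1]$, falls with slope $-\ab/C$, and jumps from $0$ to $D_k$ at the $k$-th cap event. A complete cycle contributes $C(D_k^2-\ell D_k)/(2\ab)$ to $\int_s^t(f-\ell/2)$. By Proposition~\ref{prop-close}, the complete cycles together contribute at most $C\ell/(2\ab p_{\min})$. At most two pieces of $[s,t]$ remain, and each contributes at most $C/(2\ab)$. Since $1-\ell/2=1/\pu$,
\begin{equation}
\label{eq-service}
\int_s^t\one^{\top}u\ \geq\ \frac{\phi}{\pu}\,\lambda(t-s)-\Theta .
\end{equation}
For $\phi\geq\pu$ this gives $\delta(t)\leq\delta(s)+\sigma+\Theta$. Now let $s$ decrease to the last zero of $\delta$ before $t$, or to $0$ if there is none.

For the second item, let $\ell_0:=2(1-1/\phi)\in(0,\ell)$. With constant arrivals, a complete cycle changes the backlog by
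\begin{equation}
\label{eq-gain}
\frac{CD_k}{\ab}\Big(\lambda-C+\frac{CD_k}{2}\Big)=\frac{C^2}{2\ab}\,(D_k^2-\ell_0D_k).
\end{equation}
Fix $\ell_1\in(\ell_0,\ell)$. Some closed path has $J:=\sum_k(D_k^2-\ell_1D_k)>0$, and repeating it gives paths with $J$ arbitrarily large. Fix $z(0)$ and regard $J$ as a function of the response pattern. Every $D_l$ is affine in each single entry $\theta_i(k)$, so $J$ is convex in that entry. We can therefore move the entries to $0$ or $1$, one at a time, without decreasing $J$. Steps with $\theta(k)=0$ have no effect and are deleted.

We obtain a binary pattern, of some length $K$, for which $X:=(\sum_kD_k^2)^{1/2}$ is as large as we wish and $\sum_kD_k\leq X^2/\ell_1$. By Proposition~\ref{prop-forget}, if $X$ is large enough, the same pattern started from \emph{any} state satisfies
\[
\sum_k(\tilde D_k^2-\ell_0\tilde D_k)\ \geq\ \Big(X-\sqrt{2/p_{\min}}\Big)^2-\frac{\ell_0}{\ell_1}X^2-\frac{\ell_0}{p_{\min}}\ \geq\ 1 .
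\]
Repeat this pattern periodically. The rates stay positive, so every cycle has positive length. By \eqref{eq-gain}, each period adds at least $C^2/(2\ab)$ to the backlog. A period lasts between $C/\ab$ and $KC/\ab$, and within it the backlog falls by at most $KC^2/\ab$. If $\delta(0)>KC^2/\ab$, the queue therefore never empties and grows linearly.
\end{proof}

Theorem~\ref{thm-threshold} includes the critical case $\phi=\pu$. It also shows that the threshold is unchanged if each node can only obey or miss a signal, as in the usual unsynchronised model \cite{Corless2016}. For $\phi\geq\pu$ and first-come first-served dispatching, \eqref{eq-service} bounds every waiting time in the dispatcher by $(\delta(0)+\sigma+2\Theta)/\lambda$.

\subsection{Exact Value of the Threshold}

We now give a condition under which no response pattern is worse than synchronised back-off.

\begin{theorem}
\label{thm-exact}
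If
\begin{equation}
\label{eq-H}
H:=\sum_{i=1}^np_i\,\frac{1-\beta_i}{1+\beta_i}\ \leq\ \frac{1-\beta_n}{\beta_n},
\end{equation}
then $\pu=\ps$. Moreover, for given $\beta$, the equality $\pu=\ps$ holds for all positive $\alpha$ if and only if
\begin{equation}
\label{eq-two}
1-\beta_1\leq2(1-\beta_n).
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq-H}. We must show that $\ell\leq1/G$. Let
\[
\eta:=\frac{H}{1+H},\qquad m:=\eta-\frac1{2G}=\frac{HR-1}{(1+H)(1+R)}.
\]
Since $H=\sum_ip_i/r_i$, the Cauchy--Schwarz inequality gives $HR\geq1$, so $m\geq0$. Condition \eqref{eq-H} is equivalent to $\eta g_n\leq1$.

We begin with a single step $(z,d)$ of a path. Set $D:=\one^{\top}d$, $h:=\sum_ig_id_i\in[0,1]$ and $Q:=\sum_ir_id_i^2/p_i$. Let
\[
w_i:=\frac{d_i}{p_i}-\frac hG,\qquad \omega:=\sum_ip_iw_i=D-\frac hG,\qquad W:=\sum_ip_ir_iw_i^2 .
\]
Then $\sum_ip_ig_iw_i=0$, and hence $\sum_ip_ir_iw_i=-\omega$. For every $s\in\mathbb{R}$ we thus have $\omega=\sum_ip_i(1-s-sr_i)w_i$, and the Cauchy--Schwarz inequality gives
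\[
\omega^2\leq\big[(1-s)^2H-2s(1-s)+s^2R\big]W .
\]
At $s=(H+1)/(H+R+2)$ the bracket equals $(HR-1)/(H+R+2)$. Therefore $\omega^2\leq m(W+\omega^2)$. Expanding $Q=W-2\omega h/G+Rh^2/G^2$ and using $R+1=2G$, we find $W+\omega^2=Q+D^2-2h^2/G$. So $(D-h/G)^2\leq m(Q+D^2-2h^2/G)$, which rearranges to the first inequality in
\begin{equation}
\label{eq-point}
(1-m)D^2-mQ\ \leq\ \frac{2h}{G}(D-\eta h)\ \leq\ \frac2G(D-\eta h).
\end{equation}
The second inequality holds because $h\leq1$ and $D-\eta h=\sum_i(1-\eta g_i)d_i\geq0$.

Now take a closed path. Summing \eqref{eq-path} gives $\sum_kd(k)=p\sum_kD_k$, so $\sum_kh_k=G\sum_kD_k$. By \eqref{eq-norm} and $2z_i-d_i\geq r_id_i$,
\[
\|z(k+1)\|^2=\|z(k)-d(k)\|^2+2D_k-D_k^2\leq\|z(k)\|^2-Q_k+2D_k-D_k^2 .
\]
Hence $\sum_kQ_k\leq\sum_k(2D_k-D_k^2)$. (A second-moment balance of this kind underlies the formula of \cite{Altman2005} for identical flows.) Summing \eqref{eq-point} over the path and inserting these two relations yields
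\[
\sum_kD_k^2\leq\Big(2m+\frac2G-2\eta\Big)\sum_kD_k=\frac1G\sum_kD_k .
\]
Thus $\pu=\ps$.

If \eqref{eq-two} holds, then $1+\beta_1\geq2\beta_n$. So $H\leq(1-\beta_1)/(1+\beta_1)\leq(1-\beta_n)/\beta_n$ for every $\alpha$, and $\pu=\ps$.

If \eqref{eq-two} fails, then $g_n>2g_1$. Choose positive $q_1,\ldots,q_{n-1}$ with sum one and $\hat g:=\sum_{i<n}q_ig_i<g_n/2$. Take $p_n=\varepsilon$ and $p_i=(1-\varepsilon)q_i$ for $i<n$. Proposition~\ref{prop-close} with $j=n-1$ gives
\[
G\ell\geq\big((1-\varepsilon)\hat g+\varepsilon g_n\big)\frac{1-\varepsilon}{\hat g}=1+\Big(\frac{g_n}{\hat g}-2\Big)\varepsilon+O(\varepsilon^2).
\]
This exceeds $1$ for small $\varepsilon>0$, and then $\pu>\ps$.
\end{proof}

Condition \eqref{eq-two} holds, for example, when all $\beta_i\leq1/2$, or when all $\beta_i\in[0.8,0.9]$.

\subsection{Threshold for an Arbitrary Tuning}

Without \eqref{eq-H}, we estimate the terms of $D_k^2=\sum_{i,j}d_i(k)d_j(k)$ pair by pair. For a closed path, let
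\begin{equation}
\label{eq-Y}
Y_i:=\sum_k\int_0^{D_k}\Big(\frac{z_i(k)-d_i(k)}{p_i}+s\Big)ds,\qquad\text{so that}\qquad \sum_ip_iY_i=\sum_k\Big(D_k-\frac{D_k^2}2\Big).
\end{equation}
Thus $p_iY_i$ is the normalised amount of work sent to node $i$.

\begin{proposition}
\label{prop-pair}
For every closed path, all $i\leq j$ and every $\gamma\geq1$,
\[
(g_i+g_j-1)\sum_kd_i(k)d_j(k)\leq p_ip_j\big(\gamma^{-1}Y_i+\gamma Y_j\big).
\]
\end{proposition}

\begin{proof}
The function
\[
\Psi(a,b):=ab+\tfrac12\big((a-b)^{+}\big)^2
\]
is continuously differentiable, with $\partial_a\Psi=\max\{a,b\}$ and $\partial_b\Psi=\min\{a,b\}$. We follow its value at $a=z_i/(\gamma p_i)$ and $b=z_j/p_j$ around the path.

During an increase phase, $z=z(k)-d(k)+sp$ with $s\in[0,D_k]$, and
\[
\frac{d\Psi}{ds}=\gamma^{-1}\max\{a,b\}+\min\{a,b\}\leq\gamma^{-1}a+b
\]
because $\gamma\geq1$. The increase phases together thus raise $\Psi$ by at most $\gamma^{-2}Y_i+Y_j$.

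At a back-off, $a$ and $b$ fall by $a':=d_i/(\gamma p_i)$ and $b':=d_j/p_j$. For $s\in[0,1]$, \eqref{eq-path} gives $a_s:=a-sa'\geq(g_i-s)a'$ and $b_s:=b-sb'\geq(g_j-s)b'$. The value of $\Psi$ falls by $\int_0^1I_s\,ds$, where $I_s:=a'\max\{a_s,b_s\}+b'\min\{a_s,b_s\}$. We claim that
\[
I_s\geq(g_i+g_j-2s)\,a'b' .
\]
If $a'\geq b'$, then $I_s\geq a'b_s+b'a_s$ by rearrangement, and the claim follows. If $a'<b'$, then $g_j\geq g_i>1$ gives $\min\{a_s,b_s\}\geq(g_i-s)a'$, while $\max\{a_s,b_s\}\geq(g_j-s)b'$. The claim follows again. So the back-off lowers $\Psi$ by at least $(g_i+g_j-1)d_id_j/(\gamma p_ip_j)$.

On a closed path the total fall equals the total rise. Multiplying by $\gamma p_ip_j$ completes the proof.
\end{proof}

The case $\gamma=1$ could be obtained from the quadratic function $z_iz_j$. The freedom to choose a different $\gamma$ for each pair is what makes the constant in the next theorem independent of $n$.

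\begin{theorem}
\label{thm-general}
For any tuning, define
\[
\Lambda:=\max_{j\in\mathcal{N}}\frac{P_j^2}{R_j},\qquad
M:=\Big[\frac{2\sqrt{p_ip_j}}{r_i+r_j}\Big]_{i,j\in\mathcal{N}} .
\]
Then
\begin{equation}
\label{eq-main}
\frac{1+\beta_1}{2}\,\Lambda\ \leq\ \max_{j\in\mathcal{N}}\frac{P_j^2}{2G_j-P_j^2}\ \leq\ \pu-1\ \leq\ \rho(M)\ \leq\ \pi\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
Since $P_j\leq R_j/r_1$, we have $2G_j-P_j^2\leq R_j+P_j\leq2R_j/(1+\beta_1)$, which gives the first inequality. The second follows from $\pu-1=\ell/(2-\ell)$ and Proposition~\ref{prop-close}.

For the third inequality, we choose weights as in the Schur test. The matrix $M$ has positive entries, so it has a positive eigenvector for $\rho:=\rho(M)$. Writing its components as $\sqrt{p_i}\,v_i$, we have
\begin{equation}
\label{eq-perron}
\rho\,v_i=\sum_j\frac{2p_jv_j}{r_i+r_j}.
\end{equation}
The right-hand side decreases with $r_i$, so $v_1\geq\cdots\geq v_n>0$. Apply Proposition~\ref{prop-pair} with $\gamma=v_i/v_j$ for $i\leq j$. Since $g_i+g_j-1=(r_i+r_j)/2$,
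\[
\sum_kd_i(k)d_j(k)\leq\frac{2p_ip_j}{r_i+r_j}\Big(\frac{v_j}{v_i}Y_i+\frac{v_i}{v_j}Y_j\Big).
\]
Both sides are symmetric in $i$ and $j$, so this holds for all pairs. Summing over them and using \eqref{eq-perron} and \eqref{eq-Y} gives
\[
\sum_kD_k^2\leq2\rho\sum_ip_iY_i=\rho\sum_k(2D_k-D_k^2).
\]
Hence $\ell\leq2\rho/(1+\rho)$, that is, $\pu\leq1+\rho$.

For the last inequality, we compare $M$ with the Hilbert kernel. Let $P_0:=0$, and let $v(s)$ and $r(s)$ be the step functions equal to $v_i$ and $r_i$ on $(P_{i-1},P_i]$. Set $r^{\circ}(s):=2s/\Lambda$. All integrals below are over $(0,1]$. From \eqref{eq-perron},
\[
\rho\int v^2=\iint\frac{2v(s)v(s')}{r(s)+r(s')}\,ds\,ds' .
\]
For positive $X$ and $X^{\circ}$, convexity gives $1/X^{\circ}\geq1/X+(X-X^{\circ})/X^2$. Taking $X=r(s)+r(s')$ and $X^{\circ}=r^{\circ}(s)+r^{\circ}(s')$, we obtain
\begin{equation}
\label{eq-compare}
\Lambda\iint\frac{v(s)v(s')}{s+s'}\,ds\,ds'\ \geq\ \rho\int v^2+\int\kappa\,(r-r^{\circ}),\qquad
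\kappa(s):=4v(s)\int\frac{v(s')\,ds'}{(r(s)+r(s'))^2}.
\end{equation}
Since $v$ is nonincreasing and $r$ is nondecreasing, $\kappa$ is a positive nonincreasing step function. It is therefore a nonnegative combination of the indicator functions of the intervals $(0,P_j]$. The integral of $r-r^{\circ}$ over $(0,P_j]$ is $R_j-P_j^2/\Lambda\geq0$. Hence $\int\kappa\,(r-r^{\circ})\geq0$.

Hilbert's inequality \cite[Thm.~316]{Hardy1952} states that $\int_0^\infty\!\int_0^\infty f(s)f(s')/(s+s')\,ds\,ds'\leq\pi\int_0^\infty f^2$ for every nonnegative $f\in L^2(0,\infty)$. So the left-hand side of \eqref{eq-compare} is at most $\pi\Lambda\int v^2$, and $\rho\leq\pi\Lambda$.
\end{proof}

The outer bounds in \eqref{eq-main} differ by the factor $2\pi/(1+\beta_1)<2\pi$. That $\rho(M)$ is comparable to a maximum over partial sums parallels Widom's boundedness criterion for positive Hankel matrices \cite{Widom1966}.

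The term $j=n$ of $\Lambda$ is $\ps-1$. The other terms describe a situation in which the nodes $i>j$ back off repeatedly and give their share to the nodes $i\leq j$, which then make one deep back-off together. For $n=2$ with $\alpha$ and $\beta_1$ fixed, letting $\beta_2\to1$ sends $\ps-1$ to zero and leaves the term $j=1$ unchanged. So $(\pu-1)/(\ps-1)$ is unbounded.

\subsection{Tuning of AIMD Parameters}

Let $\phi\in(1,2)$, and let $u^{\opt}$ be a positive target vector with $\one^{\top}u^{\opt}=\phi\lambda$, such as the rates of the active nodes in \cite[Thm.~1]{Ren2022}. Choose $\T>0$ and $\beta_i\in(0,1)$ with
\begin{equation}
\label{eq-tune}
\sum_i(1-\beta_i)u_i^{\opt}=2(\phi-1)\lambda,\qquad 1-\beta_i\leq2(1-\beta_j)\quad\text{for all }i,j\in\mathcal{N},
\end{equation}
and set $\alpha_i:=(1-\beta_i)u_i^{\opt}/\T$. Then $G=\phi/(2(\phi-1))$, so $\ps=\phi$ and $u^{\con}=u^{\opt}$. The equality in \eqref{eq-tune} is the design condition of \cite{Ren2022}. By Theorem~\ref{thm-exact}, the added inequalities give $\pu=\phi$. The same cap then keeps the backlog bounded under Assumption~\ref{asp-unsync}.

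These inequalities are linear, so they can be appended to the convex tuning problem of \cite{Ren2022}. The choice $\beta_i\equiv(2-\phi)/\phi$ shows that \eqref{eq-tune} is always feasible.

\section{Numerical Results}
\label{sec-example}

The following values are evaluated directly from the formulas above.

First, take $\alpha=(0.3,0.5,0.8)$, $\beta=(0.5,0.35,0.15)$ and $\lambda=5.5$, with the nodes listed as in \cite[Sec.~V]{Ren2022}. The back-off fractions differ by a factor of $1.7$, so $\pu=\ps\approx1.530$. At the value $\phi=1.4$ used there, the hypothesis of \cite[Thm.~2]{Ren2022} does not hold. By Theorem~\ref{thm-sync}, the peak rates still converge, to approximately $(2.00,2.56,3.14)$, but the backlog grows at a rate of about $0.466$.

Next, take two nodes with $\alpha_1=\alpha_2$ and $\beta=(0.5,0.98)$. Here $\ps=52/51\approx1.020$, whereas the inner bounds in \eqref{eq-main} give $1.142<\pu<1.168$. The loss of synchronisation raises the required over-scheduling from about $2\%$ to more than $14\%$.

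Finally, take $n$ nodes with equal $\alpha_i$ and $\beta_i=(2i-1)/(2i+1)$, so that $r_i=2i$. Then $\Lambda=\ps-1=1/(n+1)$. The elementary bound \eqref{eq-trivial} gives only $\pu-1\leq1/2$. Together with Theorem~\ref{thm-general}, we obtain $1/(n+1)\leq\pu-1\leq\pi/(n+1)$.

\section{Conclusion}
\label{sec-conclusion}

For constant arrivals and synchronised back-off, the A-AIMD mechanism converges for every cap above the arrival rate, and the tuning equation of \cite{Ren2022} marks the smallest cap with bounded backlog. For the clearance rule with arbitrary partial responses and leaky-bucket arrivals, the smallest such cap is $\pu\lambda$. We found $\pu$ exactly under \eqref{eq-H}, and determined $\pu-1$ within a factor of $2\pi$ for every tuning. We do not have a closed formula for $\pu$ when \eqref{eq-H} fails, and we do not know the best constant in the bound $\pu-1\leq\pi\Lambda$.

\end{document}
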